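# The worst case of the Butkovič–Zimmermann algorithm for two-sided linear systems in max-algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case number of iterations of the algorithm of Butkovič and Zimmermann on $m$ two-sided $(\max,+)$-linear equations in $n\ge2$ variables with finite entries. For $m=n$ this number lies between $2^n-2$ and $6\cdot2^n$. It is exactly $2^n-2$ if iterations stopped only by the smaller sides of violated equations are not counted. For arbitrary $m$ and $n$ it is $(\Theta((m+n)/d))^{\lfloor d/2\rfloor}$, where $d=\min(n,m+1)$. In particular, it is $\Theta(m^{\lfloor n/2\rfloor})$ for fixed $n$ and $\Theta(n^{\lceil m/2\rceil})$ for fixed $m$.

*Keywords:* Max-algebra; Two-sided equation; Worst-case complexity; Lower bound

## 1. Introduction

Suppose that $n$ machines supply parts for $m$ pairs of products, and that the two products in each pair must be finished together. If machine $j$ starts at time $x_j$ and needs times $a_{ij}$ and $b_{ij}$ for the two products of pair $i$, then the starting times must satisfy
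$$\max_j(a_{ij}+x_j)=\max_j(b_{ij}+x_j)\qquad(i=1,\dots,m).$$

Butkovič and Zimmermann [6] proposed a natural method for such systems. It lowers the larger side of every violated equation, moves only the variables that are forced to move, and keeps every equality it has reached. They stated a bound of $O(m^4n^4)$ iterations and suggested reducing it further. Bezem, Nieuwenhuis and Rodríguez-Carbonell [5] showed by exponential examples that the bound is false. The solvability problem itself is equivalent to mean-payoff games [1], for which strongly polynomial algorithms of a different kind have recently been announced (see [7] and the references there). Our subject is the true complexity of the method of [6].

The examples of [5] later became the basis of lower bounds for interior point methods. In the form used in [2], they spend two variables on each doubling of the length of a path. Allamigeon, Gaubert and Vandame [3] obtained a tropical central path with $2^n-1$ segments from $n$ variables and $2n$ inequalities. In the other direction, Dorfman, Kaplan and Zwick [8] and Ohlmann [10] proved upper bounds of order $2^{v/2}$ for related algorithms on games with $v$ vertices. For the algorithm of [6] we know of no matching upper and lower bounds.

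We give such bounds. Let $T(m,n)$ be the largest number of iterations on $m\times n$ systems with finite real entries, over all starting vectors. Some iterations are stopped only by the smaller sides of violated equations, after which the algorithm continues in the same direction. We call these *idle* and all others *proper*, and we write $E(m,n)$ for the largest number of proper iterations. We prove for $n\ge2$ that
$$E(n,n)=2^n-2,\qquad 2^n-2\le T(n,n)<6\cdot2^n.$$
If the entries are restricted to $\{0,\dots,W\}$ and the algorithm starts at $0$, the largest number of proper iterations on $n\times n$ systems is exactly $\min(W,2^n-2)$. For all $m\ge1$ and $n\ge2$, with $d=\min(n,m+1)$, we prove
$$\frac12\Big(\frac{m+n}{d}\Big)^{\lfloor d/2\rfloor}\le T(m,n)\le\Big(\frac{50(m+n)}{d}\Big)^{\lfloor d/2\rfloor}.$$
Thus the estimate stated in [6] holds for a fixed $n$ if and only if $n\le9$, and for a fixed $m$ if and only if $m\le8$.

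The upper bounds adapt two known ideas. One is the lexicographic comparison of layers due to Gurvich, Karzanov and Khachiyan [9]. The other is the binary encoding of two complementary sets of layers [8,10]. The algorithm of [6] supplies layers only for the variables that move. We show that its history supplies layers for the remaining variables, with no non-degeneracy assumption, and we count equations and variables separately.

The lower bounds compose folding maps. Our doubling step is a variant of those in [2,3,5], arranged to meet the upper bound exactly. Our step with many folds is modelled on the deformed products of polygons of Amenta and Ziegler [4].

## 2. Formulation of the problem

Let $m\ge1$, $n\ge2$, $S=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. Given real numbers $a_{ij},b_{ij}$, put
$$a_i(x)=\max_{j\in N}(a_{ij}+x_j),\qquad b_i(x)=\max_{j\in N}(b_{ij}+x_j).$$
The system is
$$a_i(x)=b_i(x),\qquad i\in S.\tag{1}$$
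We refer to its equations as *rows* and identify variables with their indices. The sets of *active* variables of the two sides of row $i$ are
$$F_i(x)=\{j\mid a_{ij}+x_j=a_i(x)\},\qquad G_i(x)=\{j\mid b_{ij}+x_j=b_i(x)\}.$$
A set $X\subseteq N$ *covers* row $i$ at $x$ if $F_i(x)\subseteq X$ or $G_i(x)\subseteq X$.

A starting vector $\bar x\in\mathbb R^n$ is given. After exchanging sides where necessary, $a_i(\bar x)\ge b_i(\bar x)$ for all $i$. These inequalities will hold at every point visited. The set of *violated* rows is
$$H(x)=\{i\mid a_i(x)>b_i(x)\}.$$
We also put
$$K_i(x)=\{j\mid \max(a_{ij},b_{ij})+x_j=a_i(x)\}.$$
Thus $K_i=F_i$ for a violated row, and $K_i=F_i\cup G_i$ for an equality.

## 3. The algorithm

Let $P(x)$ be the smallest set $P\subseteq N$ such that
$$K_i(x)\subseteq P\quad\text{whenever } i\in H(x)\text{ or } P\text{ covers } i\text{ at }x.\tag{2}$$
This is the set computed by Algorithm I of [6]. The main algorithm of [6] is as follows, with $\min\emptyset=\infty$.

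**Algorithm II**

1. Set $x:=\bar x$.
2. If $H(x)=\emptyset$, stop: $x$ solves (1).
3. Set $P:=P(x)$. If $P=N$, stop: (1) has no solution.
4. With $\alpha_i=\max_{j\notin P}(a_{ij}+x_j)$ and $\beta_i=\max_{j\notin P}(b_{ij}+x_j)$, compute
$$\begin{aligned}
t_1&=\min\{a_i(x)-\alpha_i\mid F_i(x)\subseteq P\},\\
t_2&=\min\{b_i(x)-\beta_i\mid G_i(x)\subseteq P\},\\
t_3&=\min\{a_i(x)-\beta_i\mid i\in H(x),\ G_i(x)\not\subseteq P\}.
\end{aligned}$$
5. Decrease $x_j$ by $\tau=\min(t_1,t_2,t_3)$ for all $j\in P$, and go to step 2.

An *iteration* is a pass that reaches step 5. It always has $0<\tau<\infty$. It is *idle* if $\tau$ is attained only by terms of $t_2$ with $i\in H(x)$, and *proper* otherwise. In a given iteration, variable $j$ *moves* if $j\in P$, and row $i$ *moves* if $K_i(x)\subseteq P$. The other variables and rows *rest*.

**Lemma 3.1.** *Consider an iteration starting at $x$. Let $0<t\le\tau$, and let $x'$ arise from $x$ by decreasing the moving variables by $t$.*

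(a) *A side whose active variables all move decreases by $t$. It keeps its active variables, and any new active variable is a resting one. Every other side keeps its value, and its new active set consists of the resting variables in the old one.*

(b) *If row $i$ moves, then $a_i(x')=a_i(x)-t$ and $K_i(x)\subseteq K_i(x')$. Both sides of a moving equality are of the first kind in (a). A resting row is an equality with both sides of the second kind.*

(c) *We have $a_i(x')\ge b_i(x')$ for all $i$, and $H(x')\subseteq H(x)$.*

(d) *Some moving row $i$ has a resting variable in $K_i(x')$ if and only if $t=\tau$ and the iteration is proper. In all other cases $H$, $P$ and the set of moving rows are the same at $x'$ as at $x$.*

**Proof.** Part (a) follows from $t\le\min(t_1,t_2)$. Moreover, a side of the first kind gains an active variable exactly when $t$ equals its term in $t_1$ or $t_2$. Part (b) follows from (a) and (2). In particular, equalities are preserved.

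Let $i$ be violated. If $G_i(x)\subseteq P$, the difference of its sides does not change. Otherwise the difference becomes $a_i(x)-\beta_i-t\ge0$. It vanishes exactly when $t$ equals the term of this row in $t_3$, and a resting variable then enters $K_i$. This proves (c) and the first assertion of (d).

In the remaining cases $H$ is unchanged, and so are the sets $K_i$ of moving rows and both active sets of moving equalities. No subset of $P(x)$ covers a resting row, either at $x$ or at $x'$. Hence a subset of $P(x)$ satisfies (2) at $x$ if and only if it does so at $x'$. This gives $P(x')=P(x)$, and the same rows move. □

**Lemma 3.2.** *An idle iteration is followed by another iteration with the same set $H$. At most $|H|$ consecutive iterations are idle.*

**Proof.** By Lemma 3.1(d), idle iterations change neither $H$ nor $P$. Each of them turns $G_i\subseteq P$ into $G_i\not\subseteq P$ for some $i\in H$. By Lemma 3.1(a), this cannot be reversed while $P$ stays the same. □

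**Remark 3.1.** Parametrise the points passed by the algorithm by the accumulated step length $t$. By Lemma 3.1(d), we obtain a polygonal curve $x(t)$ whose right derivative is $-1$ on $P(x(t))$ and $0$ on the other coordinates. It ends at the first point with $H=\emptyset$ or $P=N$. Two polygonal curves that obey this rule and have the same initial point coincide, since they leave every common point in the same direction.

## 4. Theoretical background of the upper bounds

Fix the first $\ell\ge1$ iterations of a run. We do not assume that the run is finite. Let iteration $k$ lead from $x^{k-1}$ to $x^k$. Choose $i_0\in H(x^{\ell-1})$. By Lemma 3.1(c), this row is violated at the start of each of these iterations.

We attach two chains of sets to iteration $k$. The *moving chain* is evaluated at the initial point $x^{k-1}$:
$$\begin{aligned}
V_1&=K_{i_0},\\
R_h&=\{i\ne i_0\mid i\in H\text{ or }V_h\text{ covers }i\},\\
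V_{h+1}&=V_1\cup\bigcup_{i\in R_h}K_i .
\end{aligned}$$
The sets $V_h$ and $R_h$ increase with $h$. By (2), their unions are the set of moving variables and the set of moving rows other than $i_0$.

The *resting chain* is evaluated at the final point $x^k$:
$$\begin{aligned}
U_1&=\{j\mid x^k_j=x^0_j\},\\
Q_h&=\{i\mid i\text{ rests in iteration }k\text{ and }U_h\text{ covers }i\},\\
U_{h+1}&=U_1\cup\bigcup_{i\in Q_h}K_i .
\end{aligned}$$
These sets also increase with $h$. By Lemma 3.1(a),(b), they contain only resting variables and rows.

**Lemma 4.1.** *The resting chain contains every resting variable and every resting row.*

**Proof.** Let $U=\bigcup_hU_h$, and let $Z$ be the set of resting variables outside $U$. It suffices to prove $Z=\emptyset$, because $U$ then covers every resting row at $x^k$.

Suppose that $Z\neq\emptyset$. Every $j\in Z$ has moved before iteration $k$. Let $\lambda(j)<k$ be the last iteration in which it did so, and put $\lambda=\min_{j\in Z}\lambda(j)$. Consider the moving chain of iteration $\lambda$. Let $h$ be the least index such that $V_h$ contains some $j\in Z$ with $\lambda(j)=\lambda$. Then $j\in K_i(x^{\lambda-1})$ for a row $i$ such that
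$$i\in H(x^{\lambda-1}),\quad\text{or}\quad h\ge2\text{ and }V_{h-1}\text{ covers }i\text{ at }x^{\lambda-1}.\tag{3}$$

Row $i$ moves in iteration $\lambda$, so $j\in K_i(x^\lambda)$. Since $x^k\le x^\lambda$ and $x^k_j=x^\lambda_j$,
$$a_i(x^\lambda)\ge a_i(x^k)\ge\max(a_{ij},b_{ij})+x_j^k=a_i(x^\lambda).$$
Thus $a_i$ is constant from $x^\lambda$ to $x^k$. In particular, row $i$ rests in iteration $k$, and $j\in K_i(x^k)$. As $j\notin U$, the set $U$ does not cover $i$ at $x^k$. Both active sets of a resting row at $x^k$ consist of resting variables, so there are
$$j_1\in F_i(x^k)\cap Z,\qquad j_2\in G_i(x^k)\cap Z.$$

Now
$$a_{ij_1}+x^k_{j_1}=a_i(x^k)=a_i(x^\lambda)\ge a_{ij_1}+x^\lambda_{j_1}.$$
Hence $j_1$ has not moved since iteration $\lambda$, and minimality gives $\lambda(j_1)=\lambda$. In iteration $\lambda$ the values $x_{j_1}$ and $a_i$ fell by the same amount, so
$$a_{ij_1}+x^{\lambda-1}_{j_1}=a_i(x^{\lambda-1}).$$
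Row $i$ is an equality at $x^k$, and $b_i(x^\lambda)\le a_i(x^\lambda)$. The same argument therefore gives $\lambda(j_2)=\lambda$ and
$$b_{ij_2}+x^{\lambda-1}_{j_2}=a_i(x^{\lambda-1}).$$
So row $i$ is an equality at $x^{\lambda-1}$, with $j_1$ active on the left and $j_2$ active on the right. By (3), $V_{h-1}$ contains $j_1$ or $j_2$. This contradicts the choice of $h$. □

If $U_1$ were empty, the whole resting chain would be empty. Since $P\ne N$ in every iteration, Lemma 4.1 shows that $U_1\neq\emptyset$. We may therefore define two binary words, where exponents denote repetition:
$$\begin{aligned}
\sigma_k&=1^{|V_1|-1}\,0^{|R_1|}\,1^{|V_2\setminus V_1|}\,0^{|R_2\setminus R_1|}\cdots,\\
\omega_k&=1^{|U_1|-1}\,0^{|Q_1|}\,1^{|U_2\setminus U_1|}\,0^{|Q_2\setminus Q_1|}\cdots.
\end{aligned}$$
If any block other than the first is empty, the recursion has stabilised and all later blocks are empty. Each word therefore determines the cardinalities of all the sets in its chain.

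**Theorem 4.1.** *The words $\sigma_k$ and $\omega_k$ together contain exactly $m-1$ zeros and $n-2$ ones. If $k<k'\le\ell$ and iteration $k$ is proper, then both $\sigma_k\ne\sigma_{k'}$ and $\omega_k\ne\omega_{k'}$.*

**Proof.** The first statement holds because the two chains partition the variables and the rows other than $i_0$. For the second, it suffices to show that the sequences
$$(|V_1|,-|R_1|,|V_2|,-|R_2|,\dots),\qquad(-|U_1|,|Q_1|,-|U_2|,|Q_2|,\dots)\tag{4}$$
never decrease lexicographically, and that both increase after a proper iteration. We use primes for the chains of iteration $k+1$ and apply Lemma 3.1 throughout.

*The moving chain.* Row $i_0$ moves, so $V_1\subseteq V_1'$.

Suppose that $V_h'=V_h$, and let $i\in R_h'$. If $i\in H(x^{k-1})$, then $i\in R_h$. Otherwise $i$ is an equality at both $x^{k-1}$ and $x^k$, and $V_h$ covers it at $x^k$. The variables of $V_h$ move in iteration $k$, so $i$ cannot be a resting row of that iteration. Its active sets have therefore only grown, and $V_h$ covered it already at $x^{k-1}$. Hence $R_h'\subseteq R_h$.

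If $R_h'=R_h$, then $V_{h+1}\subseteq V_{h+1}'$, because the sets $K_i$ of moving rows only grow.

*The resting chain.* Clearly $U_1'\subseteq U_1$.

Suppose that $U_h'=U_h$, and let $i\in Q_h$. At $x^k$ this row is an equality, and one of its active sets lies in $U_h'$. The variables of $U_h'$ rest in iteration $k+1$, so row $i$ rests as well. Its active sets only shrink, which gives $i\in Q_h'$. Hence $Q_h\subseteq Q_h'$.

If $Q_h'=Q_h$, then $U_{h+1}'\subseteq U_{h+1}$, because the sets $K_i$ of resting rows only shrink.

Considering the first position at which a chain changes, we see that any change increases its sequence in (4). Finally, let iteration $k$ be proper. Then some moving row $i$ has a resting variable $j$ in $K_i(x^k)$. In iteration $k+1$, either $i$ rests or $j$ moves. The partition into moving and resting objects changes, and so both chains change. □

Theorem 4.1 bounds the number of proper iterations independently of $\ell$. By Lemma 3.2, every run is finite.

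**Lemma 4.2.** *If all entries lie in $\{0,\dots,W\}$ and $\bar x=0$, there are at most $W$ iterations.*

**Proof.** All step lengths are positive integers, and $a_{i_0}$ falls by the step length in each of the $\ell$ iterations. It starts at a value at most $W$. Since $U_1\ne\emptyset$ in iteration $\ell$, some variable is still $0$ at $x^\ell$. Hence $a_{i_0}(x^\ell)\ge0$, and $\ell\le W$. □

**Remark 4.1.** The proofs of Lemmas 3.1, 3.2 and 4.1 and of Theorem 4.1 are valid over any linearly ordered abelian group. The algorithm therefore terminates in that setting too (compare [6, Remark 4.2]).

## 5. Systems requiring many iterations

A *circuit* consists of two inputs $s,r$ and a finite list of *gates*. Each gate is the maximum or the minimum of a non-empty finite set of terms $w+g$, where $w$ is an integer and $g$ is an input or an earlier gate. The circuit has *type* $(p,q)$ if it has $p$ max-gates and $q$ min-gates.

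Let $g(t)$ be the value of gate $g$ at $(s,r)=(-t,0)$. This is a continuous piecewise linear function with slopes $0$ and $-1$. By homogeneity, the value of $g$ at arbitrary inputs is
$$r+g(r-s).\tag{5}$$
For a positive integer $L$, we say that the circuit *has length $L$* if each of $1,\dots,L-1$ is a breakpoint of some gate. Such a circuit also has every smaller length, and adding gates preserves the property.

**Theorem 5.1.** *Suppose that there is a circuit of type $(m-1,n-2)$ and length $L$. Then there is a solvable $m\times n$ system with entries in $\{0,\dots,L\}$ on which Algorithm II, started at $0$, makes exactly $L$ iterations. All of them are proper, and only one row is ever violated.*

**Proof.** We first normalise the circuit. Add a constant to each gate, compensating in the terms that use it, so that $g(0)=0$ for all gates. By substitution, arrange that no max-gate refers to a max-gate and no min-gate refers to a min-gate. All gates remain in the list.

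The constants in a max-gate are now non-positive, and one of them is $0$. The constants in a min-gate are non-negative. In every min-gate, delete the terms involving $r$ and insert the term $r$. This changes no value $g(t)$ with $t\ge0$, since these values are non-positive.

*The system.* Take variables $x_s$, $x_r$, and $x_v$ for each min-gate $v$. For a max-gate $e$, let $Y_e(x)$ be its defining expression in these variables. Put $Y_s(x)=x_s$. If $g$ is $s$ or a max-gate, let $A_g(x)$ be the maximum of $Y_g(x)$ and all terms $x_v-w$ such that $w+g$ occurs in the min-gate $v$. The equations are
$$A_e(x)=Y_e(x)\quad\text{for every max-gate }e,\tag{6}$$
$$A_s(x)=\max_j x_j-L.\tag{7}$$

Each $A_g$ and each $Y_e$ has a coefficient $0$, so it is at least $-L$ on the box $\Omega=[-L,0]^n$. Replacing all missing coefficients, and all coefficients below $-L$, by $-L$ therefore changes none of these functions on $\Omega$. All entries now lie in $\{-L,\dots,0\}$. Adding $L$ to every entry does not affect the algorithm, so we may analyse the system in its present form.

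*The run.* For $0\le t\le L$, let $\xi(t)$ be the vector with coordinates $-t$, $0$ and $v(t)$. Then $\xi(0)=0$ and $\xi(t)\in[-t,0]^n$. At $\xi(t)$, both sides of (6) equal $e(t)$, while the sides of (7) equal $-t$ and $-L$. Thus $\xi(L)$ is a solution, and for $t<L$ only (7) is violated.

We claim that
$$x\in\Omega,\quad x\text{ satisfies (6)},\quad A_s(x)\le-t\quad\Longrightarrow\quad x\le\xi(t).\tag{8}$$
Indeed, $x_s\le-t$ and $x_r\le0$. Proceed along the list of gates. At a max-gate, the earlier inequalities give $Y_e(x)\le e(t)$. At a min-gate $v$ we have $x_v\le0$. A term $w+s$ gives $x_v\le w+A_s(x)\le w-t$, and a term $w+e$ gives $x_v\le w+A_e(x)=w+Y_e(x)\le w+e(t)$. Hence $x_v\le v(t)$, which proves (8).

For $t<L$, let $\Delta(t)$ be the set of coordinates of $\xi$ with right derivative $-1$. A side has right derivative $-1$ along $\xi$ exactly when its active set lies in $\Delta(t)$. Since $A_s$ falls and (6) is preserved, $\Delta(t)$ satisfies (2). Therefore $P(\xi(t))\subseteq\Delta(t)$, and in particular $r\notin P(\xi(t))$.

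Conversely, decrease the coordinates of $\xi(t)$ in $P(\xi(t))$ by a small $\varepsilon>0$. By Lemma 3.1 and (8), the resulting point is at most $\xi(t+\varepsilon)$. Hence $\Delta(t)\subseteq P(\xi(t))$.

By Remark 3.1, the algorithm follows $\xi$ and stops at $t=L$. At each of the times $1,\dots,L-1$, the slope of a variable or of a row of (6) changes. At time $L$ the set $H$ changes. By Lemma 3.1(d), each of these $L$ times ends a proper iteration. By Lemma 4.2, there are no other iterations. □

**Lemma 5.1.** *For every $p\ge0$ there is a circuit of type $(p,0)$ and length $p+1$. If there is a circuit of type $(p,q)$ and length $L$, then there are circuits*

(a) *of type $(q,p)$ and length $L$;*

(b) *of type $(p+1,q+1)$ and length $2L+2$;*

(c) *of type $(p+2c,q+2)$ and length $(2c+2)L$, for every integer $c\ge1$.*

**Proof.** For the first statement take the gates $\max(s+i,r)$, $i=1,\dots,p$.

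(a) Interchange max and min, negate the constants, and then replace $s$ by $s+L$. The function $g(t)$ becomes $-g(L-t)$.

In (b) and (c) we put new gates, including two called $z$ and $u$, in front of the given circuit. We use $(z,u)$ in place of its inputs $(s,r)$. By (5), an old gate $g$ then has the value
$$u(t)+g\big(u(t)-z(t)\big).$$
Call an interval $[t_0,t_0+L]$ with integer ends a *sweep* if $u$ and $z$ are linear on it and $u-z$ maps it onto $[0,L]$. Every integer in the interior of a sweep is a breakpoint of the new circuit.

(b) Take
$$z=\max(s,\ r-L-1),\qquad u=\min(r,\ z+L,\ s+L+1).$$
Their values are:

| $t$ | $[0,L]$ | $[L,L+1]$ | $[L+1,L+2]$ | $[L+2,2L+2]$ |
|---|---|---|---|---|
| $z(t)$ | $-t$ | $-t$ | $-L-1$ | $-L-1$ |
| $u(t)$ | $0$ | $L-t$ | $-1$ | $L+1-t$ |

The first and last intervals are sweeps, and $L$, $L+1$, $L+2$ are breakpoints of $u$.

(c) Take $e_i=\max(s+iL,r)$ for $i=2,\dots,2c$, and
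$$\begin{aligned}
u&=\min\big(r,\ s+(c+1)L,\ e_{2i}-iL\ \ (1\le i\le c)\big),\\
v&=\min\big(r-L,\ s+cL,\ e_{2i+1}-(i+1)L\ \ (1\le i<c)\big),\\
z&=\max\big(s,\ v,\ r-(c+1)L\big).
\end{aligned}$$
These are $2c$ max-gates and two min-gates. Put $I_h=[hL,(h+1)L]$ for $0\le h\le2c+1$. Let $\hat u$ be the continuous function with $\hat u(0)=0$ that has slope $0$ on $I_h$ for even $h$ and slope $-1$ for odd $h$. Put $\hat z(t)=-t-\hat u(t)$. We check that $u=\hat u$ and $z=\hat z$ on $[0,(2c+2)L]$.

A continuous function $\varphi$ with slopes $0$ and $-1$ satisfies
$$\varphi(t)\le\varphi(t_0)+\max(t_0-t,0).\tag{9}$$
Equality holds on a falling interval ending at $t_0$ and on a flat interval starting at $t_0$. The terms of $u$ are the right-hand sides of (9) for $\varphi=\hat u$ and $t_0=0,2L,\dots,(2c+2)L$. Hence $u=\hat u$.

In the same way, the points $t_0=L,3L,\dots,(2c+1)L$ give $v=\hat z$ on $[L,(2c+1)L]$. There $z=v$, because $\hat z(t)\ge\max(-t,-(c+1)L)$. On $I_0$ we have $v\le-L$, so $z=-t$. On $I_{2c+1}$ we have $v\le cL-t\le-(c+1)L$, so $z=-(c+1)L$. Thus $z=\hat z$.

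Every $I_h$ is therefore a sweep, and the common ends of these intervals are breakpoints of $u$. □

**Example 5.1.** Apply Lemma 5.1(b) to the circuit of type $(1,0)$. With the variables ordered as $x_s,x_u,x_r$, Theorem 5.1 gives
$$(a_{ij})=\begin{pmatrix}6&3&0\\6&4&3\\6&5&3\end{pmatrix},\qquad
(b_{ij})=\begin{pmatrix}0&0&0\\6&0&3\\6&5&3\end{pmatrix}.$$
From $0$ the algorithm makes $2^3-2$ iterations, reaching in turn
$$(-1,0,0),\ (-2,0,0),\ (-3,-1,0),\ (-4,-1,0),\ (-5,-2,0),\ (-6,-3,0).$$

**Remark 5.1.** The last row in this example only interrupts steps. Such rows are not the cause of the exponential growth. If Lemma 5.1(b) is applied $n-2$ times to the empty circuit, then by induction every integer in $(0,L)$ is a breakpoint of a min-gate, where $L=3\cdot2^{n-2}-2$. On the resulting $(n-1)\times n$ system, any two consecutive iterations have different directions. Merging steps of equal direction therefore saves nothing. Nor does a rule for choosing among violated rows, since there is only one.

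## 6. Computational complexity of the algorithm

Recall that $T(m,n)$ and $E(m,n)$ are the largest numbers of iterations and of proper iterations, over all $m\times n$ systems with finite real entries and all starting vectors.

**Theorem 6.1.** *For $n\ge2$,*
$$E(n,n)=2^n-2,\qquad E(n-1,n)=3\cdot2^{n-2}-2,$$
*and $E(n-2,n)=2^{n-1}-2$ for $n\ge3$. For $n\times n$ systems with entries in $\{0,\dots,W\}$ and starting vector $0$, the largest number of proper iterations is $\min(W,2^n-2)$. For all $m\ge1$ and $n\ge2$,*
$$T(m,n)<6\cdot2^{(m+n)/2}.$$

**Proof.** Put $\nu=m+n-3$. By Theorem 4.1, the lengths of $\sigma_k$ and $\omega_k$ add up to $\nu$. So either $\sigma_k$ has length at most $\lfloor\nu/2\rfloor$, or $\omega_k$ has length at most $\lceil\nu/2\rceil-1$. Neither word repeats among the proper iterations. Counting the binary words of these lengths gives
$$E(m,n)\le\mu(\nu):=2^{\lfloor\nu/2\rfloor+1}+2^{\lceil\nu/2\rceil}-2.$$

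We have
$$\mu(0)=1,\qquad\mu(1)=2,\qquad\mu(\nu+2)=2\mu(\nu)+2.$$
Lemma 5.1 gives circuits of types $(0,0)$, $(1,0)$, $(0,1)$ and lengths $1$, $2$, $2$. By part (b), there is a circuit of type $(p,q)$ and length $\mu(p+q)$ whenever $|p-q|\le1$. Theorem 5.1 now gives $E(m,n)=\mu(\nu)$ for $m\in\{n,n-1,n-2\}$. These are the three stated values.

For the statement about $W$, apply Theorem 5.1 with $L=\min(W,2^n-2)$ and use Lemma 4.2. The case $W=0$ is trivial.

To bound $T$, fix a run. Let $E_h$ be the number of its proper iterations that start with $|H|\ge h$. For $2\le h\le m$, the first block of zeros of $\sigma_k$ in such an iteration has length at least $h-1$. Deleting $h-2$ of these zeros leaves the block non-empty, so distinct words stay distinct. The count above then gives $E_h\le\mu(\nu-h+2)$.

By Lemma 3.2, the number of iterations is at most the sum of $|H|+1$ over the proper ones. This sum is $\sum_{h=0}^mE_h$. Since $\mu(j)<3\cdot2^{j/2}$ for all $j\ge0$,
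$$T(m,n)<3\cdot2^{\nu/2}\Big(2+\sum_{j\ge0}2^{-j/2}\Big)=3(4+\sqrt2)\,2^{\nu/2}<6\cdot2^{(m+n)/2}.\qquad\square$$

**Theorem 6.2.** *Let $m\ge1$ and $n\ge2$. Put $d=\min(n,m+1)$, $\kappa=\lfloor d/2\rfloor$ and $\rho=(m+n)/d$. Then*
$$\tfrac12\rho^\kappa\le\tfrac12\big(2\lfloor\rho\rfloor\big)^\kappa\le E(m,n)\le T(m,n)\le(50\rho)^\kappa.\tag{10}$$
*Moreover,*
$$T(m,n)\le(m+1)\,m\,(n-1)\binom{m+n-3}{m-1}^{1/2}.\tag{11}$$

**Proof.** Put $D=m+n-d$. The smaller of the numbers $m-1$ and $n-2$ is $d-2$, and the larger is $D-1$.

*The lower bound.* The first inequality in (10) holds because $\rho\ge1$. Let $c=\lfloor D/d\rfloor=\lfloor\rho\rfloor-1$. If $c=0$, then $n=m+1$, and the bound $E(m,n)\ge2^{\kappa-1}$ follows from Theorem 6.1.

Otherwise start with the circuit of type $(2c-1,0)$ and length $2c$, and apply Lemma 5.1(c) $\kappa-1$ times. The result has type $(2c\kappa-1,2\kappa-2)$ and length
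$$2c(2c+2)^{\kappa-1}\ge\tfrac12(2c+2)^\kappa.$$
Since $2c\kappa\le D$ and $2\kappa\le d$, we can add gates to reach type $(D-1,d-2)$. Using Lemma 5.1(a) if necessary, we obtain type $(m-1,n-2)$, and Theorem 5.1 applies.

*Proper iterations.* One of the two letters occurs $d-2$ times in $\sigma_k$ and $\omega_k$ together. So one of the words contains it at most $\kappa-1$ times. There are $\binom{D+j}{j+1}$ words with $j$ copies of this letter and at most $D-1$ copies of the other. By Theorem 4.1,
$$E(m,n)\le2\sum_{j=0}^{\kappa-1}\binom{D+j}{j+1}<2\binom{D+\kappa}{\kappa}\le2(3\mathrm e\rho)^\kappa.\tag{12}$$
In the last step we used $D+\kappa\le m+n$ and $d\le3\kappa$.

*All iterations, when $d=m+1$.* Lemma 3.2 gives $T(m,n)\le dE(m,n)$. Since $2d\le4\kappa+2\le6^\kappa$, (12) yields
$$T(m,n)\le(18\mathrm e\rho)^\kappa\le(50\rho)^\kappa.$$

*All iterations, when $d=n$.* Append the $m$ equations $b_i(x)=b_i(x)$ to the system. They affect neither $H(x)$ nor $P(x)$. By Remark 3.1, the algorithm follows the same curve on both systems.

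At the end of a proper iteration of the original run, a resting variable enters the set $K_i$ of a moving original row. At the end of an idle iteration, the same happens to a moving appended row. By Lemma 3.1(d), each of these points ends a proper iteration on the enlarged system. Hence, by (12),
$$T(m,n)\le E(2m,n)\le2(6\mathrm e\rho)^\kappa\le(50\rho)^\kappa.$$

*The bound (11).* Put $\nu=m+n-3$. By Theorem 4.1, the number of proper iterations in which $\sigma_k$ has $p$ zeros and $q$ ones is at most each of
$$\binom{p+q}{p}\quad\text{and}\quad\binom{\nu-p-q}{m-1-p}.$$
By Vandermonde's identity, the product of these numbers is at most $\binom{\nu}{m-1}$. There are $m(n-1)$ pairs $(p,q)$, and Lemma 3.2 contributes the factor $m+1$. □

**Corollary 6.1.** *For fixed $n\ge2$ we have $T(m,n)=\Theta(m^{\lfloor n/2\rfloor})$. For fixed $m\ge1$ we have $T(m,n)=\Theta(n^{\lceil m/2\rceil})$.*

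**Proof.** In (10), we eventually have $d=n$ in the first case and $d=m+1$ in the second. □

## 7. Conclusions

On square systems the Butkovič–Zimmermann algorithm needs $\Theta(2^n)$ iterations in the worst case, and the largest number of proper iterations is exactly $2^n-2$. When either dimension is fixed, the worst case is polynomial, with the degree given by Corollary 6.1. All the lower bounds are attained on solvable integer systems with a single violated equation. They concern this algorithm and not the solvability problem.

We have not determined the exact base of the exponential when $m/n$ tends to a positive constant other than $1$. For $m=2n$, Theorem 6.2 places $T$ between $6^{n/2}$ and $(27/4)^{n/2}$, up to polynomial factors.

## References

[1] M. Akian, S. Gaubert, A. Guterman, Tropical polyhedra are equivalent to mean payoff games, Internat. J. Algebra Comput. 22 (2012) 1250001.

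[2] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Long and winding central paths, arXiv:1405.4161.

[3] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.

[4] N. Amenta, G.M. Ziegler, Deformed products and maximal shadows of polytopes, Contemp. Math. 223 (1999) 57–90.

[5] M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell, Exponential behaviour of the Butkovič–Zimmermann algorithm for solving two-sided linear systems in max-algebra, Discrete Appl. Math. 156 (2008) 3506–3509.

[6] P. Butkovič, K. Zimmermann, A strongly polynomial algorithm for solving two-sided linear systems in max-algebra, Discrete Appl. Math. 154 (2006) 437–446.

[7] C. Comin, Explicit strongly polynomial bounds for mean-payoff and parity games, arXiv:2612.09645.

[8] D. Dorfman, H. Kaplan, U. Zwick, A faster deterministic exponential time algorithm for energy games and mean payoff games, in: Proc. ICALP 2019.

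[9] V.A. Gurvich, A.V. Karzanov, L.G. Khachiyan, Cyclic games and an algorithm to find minimax cycle means in directed graphs, USSR Comput. Math. Math. Phys. 28 (1988) 85–91.

[10] P. Ohlmann, The GKK algorithm is the fastest over simple mean-payoff games, arXiv:2110.04533.
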